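\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[2][]{\|#2\|_{#1}}

\begin{document}
\title{Sharp Convergence Thresholds for the Randomized Kaczmarz Method with Mismatched Adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much mismatch in the adjoint the randomized Kaczmarz method can tolerate. The mean square estimate of Lorenz, Rose and Sch\"opfer is shown to be one endpoint of a family of estimates, whose dependence on the dimension has the optimal exponent. If $1-\mu$ is the classical contraction factor and the update directions deviate from the rows by at most an angle $\theta$, then convergence is guaranteed precisely for $\sin^2\theta<\mu$, and the worst case rate is exactly $(1-\mu)/\cos^2\theta$. For each individual matrix we also find the size of the smallest mismatch that destroys almost sure convergence. Finally, we show that a Gaussian mismatch may be larger by a factor of almost the square root of the dimension, and we locate its threshold for a large class of ill-conditioned systems.
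\end{abstract}

\section{Introduction}

We study the iterative solution of a linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\RR^{m\times n},
\end{equation}
by the Kaczmarz method. Each step selects one equation $\scp{a_i}{x}=b_i$ and moves the iterate along $a_i$ until this equation holds. In tomography, projection and backprojection are often discretized separately, so that the step is taken along the row $v_i$ of a second matrix $V$. One then speaks of a mismatched adjoint, and the basic question is: \emph{How far may $V$ be from $A$ before the method fails, and how much speed is lost until then?}

For $V=A$ and randomly selected rows, linear convergence is due to Strohmer and Vershynin~\cite{SV}. Lorenz, Rose and Sch\"opfer~\cite[Theorem 2.2]{LRS} proved linear convergence in mean square for $V\ne A$, provided that each single step reduces the expected squared error. Under a spectral radius condition they also obtained convergence of the mean of the iterates. Mismatch has since been analyzed for simultaneous iterations~\cite{EH,DHHR} and for primal-dual methods~\cite{CCPS}. The exact mean square rate of a given instance is the spectral radius of an $n^2\times n^2$ matrix (see~\cite{AWL} for $V=A$), but this does not reveal which mismatches are admissible. To our knowledge, the condition of~\cite{LRS} has remained the best explicit one for general $A$ and $V$.

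Our aim is to find the actual limits. Section~\ref{sec:over} weakens the condition of~\cite{LRS}. Section~\ref{sec:angle} solves the worst case problem for prescribed angles between $a_i$ and $v_i$. Section~\ref{sec:random} treats a random mismatch of relative size $\tau$ in each row. For rows of unit length, the condition of~\cite{LRS} fails once $\tau\ge3\sigma_{\min}(A)$. We show, under a mild assumption on the small singular values, that the true threshold for ill-conditioned systems is $\sqrt n/\norm[F]{A^+}$.

\section{The overdetermined consistent case}\label{sec:over}

Let $A$ have full column rank $n\ge2$, let $A\hat x=b$, and assume $\scp{a_i}{v_i}>0$ for all $i$. The randomized Kaczmarz method with mismatched adjoint (RKMA) draws independent indices $i_k$ with probabilities $p_i>0$ and sets
\[
x_{k+1}=x_k-\frac{\scp{a_{i_k}}{x_k}-b_{i_k}}{\scp{a_{i_k}}{v_{i_k}}}\,v_{i_k}.
\]
The error $\Delta_k=x_k-\hat x$ and its second moment $X_k=\EE(\Delta_k\Delta_k^T)$ obey $\Delta_{k+1}=P_{i_k}\Delta_k$ and $X_{k+1}=T(X_k)$, where
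\[
P_i=I-\frac{v_ia_i^T}{\scp{a_i}{v_i}},\qquad T(X)=\sum_ip_iP_iXP_i^T.
\]
We write $e_j$ for the coordinate vectors and $\preceq$ for the semidefinite order. With
$D=\diag\big(\tfrac{p_i}{\scp{a_i}{v_i}}\big)$,
$S=\diag\big(\tfrac{\norm{v_i}^2}{\scp{a_i}{v_i}}\big)$ and
$\tilde S=\diag\big(\tfrac{\norm{a_i}^2}{\scp{a_i}{v_i}}\big)$ we have
\begin{align*}
N_1&:=\textstyle\sum_ip_iP_i^TP_i=I-V^TDA-A^TDV+A^TSDA,\\
N_0&:=\textstyle\sum_ip_iP_iP_i^T=I-V^TDA-A^TDV+V^T\tilde SDV.
\end{align*}
For $t\in[0,1]$ we put $N_t=tN_1+(1-t)N_0$ and
\[
\lambda_t:=1-\norm{N_t}=\lambda_{\min}\big(V^TDA+A^TDV-tA^TSDA-(1-t)V^T\tilde SDV\big).
\]
The condition of~\cite{LRS} is $\lambda_1>0$, and it yields the rate $1-\lambda_1$.

We begin with an estimate for a single step. It exhibits a quantity that contracts even when the expected squared error grows. The proof is a matrix version of Ostrowski's idea of mixing row and column sums~\cite{O}.

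\begin{lem}\label{lem:step}
Let $0<t\le1$ and $q=1-\lambda_t$. For all $X\succeq0$ it holds that
\[
\tr\big(N_1T(X)^{1/t}\big)\le q^{1/t}\tr\big(N_1X^{1/t}\big).
\]
\end{lem}

\begin{proof}
Since $n\ge2$, we have $P_i\ne0$ and $q>0$. Let $Y=T(X)/q$, take spectral decompositions $X=\sum_l\xi_lu_lu_l^T$ and $Y=\sum_j\eta_jy_jy_j^T$, and set $c_{jl}=\sum_ip_i\scp{y_j}{P_iu_l}^2$. Then
\[
q\eta_j=\sum_lc_{jl}\xi_l,\qquad \sum_jc_{jl}=\scp{u_l}{N_1u_l},\qquad \sum_lc_{jl}=\scp{y_j}{N_0y_j}.
\]
Young's inequality $\eta^{1/t-1}\xi\le t\xi^{1/t}+(1-t)\eta^{1/t}$ gives
\[
q\tr Y^{1/t}=\sum_{j,l}c_{jl}\eta_j^{1/t-1}\xi_l\le t\tr(N_1X^{1/t})+(1-t)\tr(N_0Y^{1/t}).
\]
Move the last term to the left and use $qI-(1-t)N_0\succeq tN_1$.
\end{proof}

Repeated application leads to our first convergence theorem. For $t=1$ its estimate is the one of~\cite{LRS}. We use the convention $0^0=1$ and note that $t^{-t}<3/2$.

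\begin{thm}\label{thm:main}
For every $t\in[0,1]$ the iterates of RKMA satisfy
\begin{equation}\label{eq:main}
\EE\norm{x_k-\hat x}^2\le t^{-t}\,n^{1-t}\,(1-\lambda_t)^k\,\norm{x_0-\hat x}^2.
\end{equation}
Hence RKMA converges linearly in mean square if $\lambda_t>0$ for some $t$. The exponent of $n$ is optimal: if $0\le\alpha<1-t$, there are systems with arbitrarily large $n$ and $\lambda_t>0$ such that $\sup_k\EE\norm{\Delta_k}^2\ge n^\alpha\norm{\Delta_0}^2>0$.
\end{thm}

\begin{proof}
We may assume $\norm{\Delta_0}=1$, so that $X_0$ is an orthogonal projection of rank one. Put $q=1-\lambda_t$. Since $T$ preserves the semidefinite order and $T(I)=N_0$, we have
\begin{equation}\label{eq:order}
X_k\preceq\norm{N_0}^kI,
\end{equation}
which settles $t=0$. For $t>0$ we note that $\tr N_1=\tr N_0=\tr N_t\le nq$ and $\norm{N_1}\le q/t$. H\"older's inequality in an eigenbasis of $X_k$ and Lemma~\ref{lem:step} give
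\[
\tr X_{k+1}=\tr(N_1X_k)\le(\tr N_1)^{1-t}\big(\tr(N_1X_k^{1/t})\big)^t\le(nq)^{1-t}q^k(q/t)^t,
\]
and this is~\eqref{eq:main}.

For the optimality, choose $d>1$ and $\beta>d^\alpha$ with $\beta(t+(1-t)/d)<1$. This is possible because $-\log(t+(1-t)/d)/\log d\to1-t$ as $d\downarrow1$. Split the coordinates into blocks $J_0=\{1\},J_1,\dots,J_L$ with $|J_{l+1}|=\lceil d|J_l|\rceil$, so that $n=O(d^L)$ as $L\to\infty$. For $j\in J_l$, $j'\in J_{l+1}$ and both signs take the rows
\begin{equation}\label{eq:blocks}
a=e_j,\qquad v=e_j\pm\sqrt\beta\,e_{j'},\qquad p=\frac1{2n|J_{l+1}|},
\end{equation}
and for $j\in J_L$ take $a=v=e_j$ with $p=1/n$. The mixed terms cancel, and we get $n(I-N_1)\succeq(1-\beta)I$ and $n(I-N_0)\succeq(1-\beta/d)I$. Thus $\lambda_t>0$.

For $\Delta_0=e_1$ the error is always a multiple of a coordinate vector. Until it reaches $J_L$, each step moves it to the next block with probability $1/n$, and each move multiplies its squared norm by $\beta$. The binomial distribution with parameters $nL$ and $1/n$ has mean and mode $L$ and variance at most $L$. By Chebyshev's inequality its mass at $L$ is at least $1/(7\sqrt L)$. Hence $\EE\norm{\Delta_{nL}}^2\ge\beta^L/(7\sqrt L)$, which exceeds $n^\alpha$ for large $L$.
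\end{proof}

We add three remarks.

\begin{rem}[The mismatch enters quadratically]
The iteration does not change if we rescale $v_i$ such that $\scp{a_i}{v_i}=\norm{a_i}^2$. Then $\tilde S=I$, and with $W=V-A$ we find $I-N_0=A^TDA-W^TDW$. For $p_i=\norm{a_i}^2/\norm[F]A^2$ this gives
\[
\EE\norm{x_k-\hat x}^2\le n\left(1-\frac{\sigma_{\min}(A)^2-\norm{V-A}^2}{\norm[F]A^2}\right)^k\norm{x_0-\hat x}^2.
\]
So $\norm{V-A}<\sigma_{\min}(A)$ suffices. Equality does not: for $A=I\in\RR^{2\times2}$ and $v_1=-v_2=e_1-e_2$, the sum of the entries of $x_k$ never changes.
\end{rem}

\begin{rem}[Relation to the result of Lorenz, Rose and Sch\"opfer]
The endpoint bounds $\rho(T)\le\norm{N_0}$ and $\rho(T)\le\norm{N_1}$ are standard for positive maps, but intermediate $t$ give more. In~\eqref{eq:blocks} with $L=d=1$ and $\beta=3/2$ we have $\lambda_0=\lambda_1=-1/4$ and $\lambda_{1/2}=1/8$. With $L=1$, $\beta=2$ and large $d$ we have $\lambda_1<0$ although $W^TDW\preceq\frac2dA^TDA$. Thus the condition of~\cite{LRS} can fail for an arbitrarily small relative mismatch.

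By Yuan's lemma~\cite{Y}, two quadratic forms whose pointwise maximum is nonnegative have a positive semidefinite convex combination. Therefore
\[
\min_t(1-\lambda_t)=\max_{\norm x=1}\min\big\{\EE\norm{P_ix}^2,\ \EE\norm{P_i^Tx}^2\big\}.
\]
It is thus enough that each direction is contracted by the step \emph{or} by its transpose.
\end{rem}

\begin{rem}[Optimizing the probabilities]
For fixed $t$, the number $\lambda_t$ is the smallest eigenvalue of a symmetric matrix that depends linearly on $p$. It is concave in $p$ and can be maximized by super-gradient ascent as in~\cite[Section 5.1]{LRS}.
\end{rem}

\section{The worst case for given angles}\label{sec:angle}

Let $\theta_i\in[0,\pi/2)$ be the angle between $a_i$ and $v_i$. After rescaling we may assume $\norm{a_i}=1$ and $v_i=a_i+w_i$ with $w_i\perp a_i$ and $\norm{w_i}=\tan\theta_i$. Put
\[
\Pi_i=I-a_ia_i^T,\qquad H=\sum_ip_ia_ia_i^T,\qquad \mu=\lambda_{\min}(H)\le1/n.
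\]
Then $1-\mu$ is the classical contraction factor without mismatch. From $P_i=\Pi_i-w_ia_i^T$ we obtain
\begin{equation}\label{eq:PPT}
P_iP_i^T=\Pi_i+w_iw_i^T\preceq\Pi_i/\cos^2\theta_i.
\end{equation}
The next theorem shows that the resulting rate is exact, and that a bound on the angles removes the factor $n$.

\begin{thm}\label{thm:angle}
Let $0<\mu\le1/2$, $0\le\theta<\pi/2$ and $q=(1-\mu)/\cos^2\theta$. Consider all systems with $\lambda_{\min}(H)=\mu$ and $\max_i\theta_i\le\theta$.
\begin{enumerate}
\item If $\sin^2\theta\le\mu$, each of them satisfies
\[
\EE\norm{x_k-\hat x}^2\le8\,q^k\norm{x_0-\hat x}^2.
\]
\item If $\sin^2\theta\le\mu$, one of them satisfies $\EE\norm{x_k-\hat x}^2\ge q^k\norm{x_0-\hat x}^2$ for some $x_0\ne\hat x$ and all $k$.
\item If $\sin^2\theta>\mu$, then for one of them $\norm{x_k}\to\infty$ almost surely for almost every $x_0$.
\end{enumerate}
\end{thm}

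\begin{proof}
1. Let $\norm{\Delta_0}=1$, $\kappa=1-\mu$ and $\tau=\tan\theta$, so that $\kappa\le q=\kappa(1+\tau^2)\le1$. By~\eqref{eq:order} and~\eqref{eq:PPT}, the matrices $Y_k=X_k/q^k$ satisfy $0\preceq Y_k\preceq I$. This proves the claim for $n\le8$. Let now $n\ge9$, so that $\kappa\ge8/9$.

The map $T_0(X)=\sum_ip_i\Pi_iX\Pi_i$ is self-adjoint and positive semidefinite for the Frobenius inner product. Define $\delta_k\ge0$ by $\delta_k^2=\sum_ip_i\norm{\Pi_iY_ka_i}^2$. Averaging the identity $\norm[F]{\Pi_iY_k}^2=\norm[F]{\Pi_iY_k\Pi_i}^2+\norm{\Pi_iY_ka_i}^2$ gives
\begin{equation}\label{eq:gain}
\scp{Y_k}{T_0(Y_k)}\le\kappa\norm[F]{Y_k}^2-\delta_k^2.
\end{equation}
Moreover, $qY_{k+1}=T_0(Y_k)+E_k$ with
\[
E_k=\sum_ip_i\big(\scp{a_i}{Y_ka_i}w_iw_i^T-\Pi_iY_ka_iw_i^T-w_ia_i^TY_k\Pi_i\big).
\]
The nuclear norm of $E_k$ is at most $\tau^2+2\tau\delta_k$. Taking traces, we get
\[
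q\tr Y_{k+1}\le\kappa\tr Y_k+2\tau\delta_k+\tau^2.
\]
Next we take the inner product with $Y_{k+1}$. We use
\[
2\scp{Y_{k+1}}{T_0(Y_k)}\le\scp{Y_{k+1}}{T_0(Y_{k+1})}+\scp{Y_k}{T_0(Y_k)}
\]
together with~\eqref{eq:gain}, $\norm{Y_{k+1}}\le1$ and $\kappa\le q$, and arrive at
\[
\tfrac q2\norm[F]{Y_{k+1}}^2+\tfrac12\delta_{k+1}^2\le\tfrac\kappa2\norm[F]{Y_k}^2-\tfrac12\delta_k^2+2\tau\delta_k+\tau^2.
\]
We add the trace estimate. For $\Psi_k=\tr Y_k+\frac12\norm[F]{Y_k}^2+\frac12\delta_k^2$ it follows, since $q\le1$, that
\begin{align*}
q\Psi_{k+1}&\le\kappa\Psi_k-\tfrac{1+\kappa}2\delta_k^2+4\tau\delta_k+2\tau^2\\
&\le\kappa\Psi_k+\big(\tfrac8{1+\kappa}+2\big)\tau^2\le\kappa(\Psi_k+8\tau^2).
\end{align*}
As $\Psi_0\le2$, induction shows $\tr Y_k\le\Psi_k\le8$.

2. In $\RR^2$ take $a=v=e_1$ with probability $1-q$ (omit this row if $q=1$), and take $a=(\sin\theta,\pm\cos\theta)^T$, $v=\pm e_2$ with probability $q/2$ each. Then $H=\diag(\mu,1-\mu)$. For $\Delta_0=e_1$, the first entry of $\Delta_k$ equals $1$ as long as the first row has not been drawn, which has probability $q^k$.

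3. Let $\sin^2\phi=\mu$ with $0<\phi\le\pi/4$, and take
\begin{equation}\label{eq:two}
a_\pm=(\sin\phi,\pm\cos\phi)^T,\quad v_\pm=(\sin(\phi-\theta),\pm\cos(\phi-\theta))^T,\quad p_\pm=\tfrac12.
\end{equation}
Again $H=\diag(\mu,1-\mu)$. The range of $P_\pm$ is spanned by $u_\pm=(\cos\phi,\mp\sin\phi)^T$, and
\[
P_\pm u_\pm=u_\pm,\qquad P_\pm u_\mp=\frac{\cos(2\phi-\theta)}{\cos\theta}\,u_\pm.
\]
For $\theta>\phi$ this factor exceeds one, and almost surely the row changes infinitely often. So the error diverges unless $\Delta_0$ is parallel to $v_+$ or $v_-$.
\end{proof}

\begin{rem}[Comparison with the one step estimate]
For the system~\eqref{eq:two} one computes
\begin{align*}
V^TDA&=\diag\big(\sin\phi\sin(\phi-\theta),\ \cos\phi\cos(\phi-\theta)\big)/\cos\theta,\\
I-N_1&=\diag\big(\sin\phi\sin(\phi-2\theta),\ \cos\phi\cos(\phi-2\theta)\big)/\cos^2\theta.
\end{align*}
Hence the condition $\lambda_1>0$ breaks down at $\theta=\phi/2$, which is half of the admissible angle. The formulas also hold for negative $\theta$. For $\phi=-\theta=\pi/12$ they give $\rho(I-V^TDA)=\sqrt3/2>0.81>1-\lambda_1$. Thus the inequality $\rho(I-V^TDA)\le1-\lambda_1$, which was observed numerically in~\cite[Remark 2.5]{LRS}, is false in general.
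\end{rem}

Theorem~\ref{thm:angle} is sharp over all matrices with a given $\mu$. For almost sure convergence there is a bound that is sharp for each single matrix. Define
\[
\Theta(V)=-\sum_ip_i\log\cos\theta_i,\qquad
\Lambda=\min_{\norm y=1}\Big(-\frac12\sum_ip_i\log\big(1-\scp{a_i}{y}^2\big)\Big).
\]
The minimum is attained and $\mu/2\le\Lambda<\infty$.

\begin{thm}\label{thm:radius}
Almost surely, $\limsup_k\frac1k\log\norm{x_k-\hat x}\le\Theta(V)-\Lambda$. In particular, RKMA converges almost surely if $\Theta(V)<\Lambda$. For every $A$ and $p$ there is a $V$ with $\Theta(V)=\Lambda$ such that, for almost every $x_0$, no run of RKMA converges to $\hat x$.
\end{thm}

\begin{proof}
For $0<s\le2$ let
\[
c_s=\max_{\norm y=1}\Big(\sum_ip_i\big((1-\scp{a_i}{y}^2)/\cos^2\theta_i\big)^{s/2}\Big)^{1/s}.
\]
As $s\downarrow0$, these power means decrease to the geometric mean, which is continuous in $y$. By Dini's theorem $c_s\to e^{\Theta(V)-\Lambda}$. From~\eqref{eq:PPT} we get $\EE\norm{P_i^Ty}^s\le c_s^s\norm y^s$ for all $y$, and independence yields
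\[
\EE\norm{\Delta_k}^s\le\sum_{j=1}^n\EE\big|\scp{P_{i_0}^T\cdots P_{i_{k-1}}^Te_j}{\Delta_0}\big|^s\le nc_s^{sk}\norm{\Delta_0}^s.
\]
Markov's inequality and the Borel--Cantelli lemma bound the upper limit by $\log c_s$, and we let $s\downarrow0$.

For the last claim let $y$ attain $\Lambda$ and put $v_i=a_i-\scp{a_i}{y}y$. Then $\cos^2\theta_i=1-\scp{a_i}{y}^2>0$, so $\Theta(V)=\Lambda$. Since $Vy=0$, the number $\scp{\Delta_k}{y}$ does not depend on $k$.
\end{proof}

\section{Random mismatch}\label{sec:random}

The extremal mismatches above are adapted to one weak direction of $A$. We now show that a typical mismatch may be far larger. Consider a sequence of deterministic matrices $A$ with unit rows and full column rank. Denote the singular values by $\sigma_1\ge\dots\ge\sigma_n=\sigma$ and the pseudoinverse by $A^+$, and assume that
\begin{equation}\label{eq:rank}
\frac r{\log^3M}\to\infty,\qquad\text{where}\quad r=\sigma^2\norm[F]{A^+}^2\le n,\quad M=m\max\{1,1/\sigma\}.
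\end{equation}
For instance, it suffices that $n\to\infty$ and $\log^4M$ singular values are comparable to $\sigma$. Let $0<\tau\le1$, which may vary along the sequence, and set
\[
V=A+W,\qquad W_{ij}\ \text{independent}\ \mathcal N(0,\tau^2/n),\qquad \eta=\frac{\tau^2\norm[F]{A^+}^2}n.
\]
The matrix $W$ is drawn once and stays fixed during the iteration. Since $\log m=o(n)$, the numbers $d_i=\scp{a_i}{v_i}$ satisfy $\max_i|d_i-1|\to0$ in probability. On the event that all of them are positive we use $p_i=d_i/d$ with $d=\sum_id_i$, as in~\cite[Remark 2.4]{LRS}. Then $V^TDA=V^TA/d$.

We switch on the mismatch along a Brownian motion and follow a resolvent, a technique known from random matrix theory (see, e.g.,~\cite{vSW}). Let $W_s$ have independent Brownian entries with variance $\nu s$, and put $V_s=A+W_s$ and $B_s=V_s^TA$. Fix a row index $j$ and $z\in\mathbb C$ with $-\sigma^2/2\le\re z\le0$. As long as the inverse exists, define
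\[
R_s=A(zI+B_s)^{-1},\quad y_s=R_sV_s^Te_j,\quad f_s=\nu\norm[F]{R_s}^2,\quad g_s=\nu\norm[4]{R_s}^2,
\]
where $\norm[k]{\cdot}$ is the Schatten norm. Note that $\nu\norm{R_s}^2\le g_s\le f_s$.

\begin{lem}\label{lem:flow}
For $\eta_0,\epsilon\in(0,1)$ there are $c,\ell_0>0$, depending only on these two numbers, with the following property. If $\ell\ge\ell_0$, $f_0\le\eta_0$ and $g_0\le1/\ell$, then with probability at least $1-8e^{-c\ell}$ the matrix $zI+B_s$ is invertible for all $s\in[0,1]$, and
\begin{align*}
|f_s-\bar f_s|&\le\epsilon\bar f_s, &\bar f_s&:=\frac{f_0}{1-sf_0},\\
\norm{y_1}^2&\le(1+\epsilon)\Gamma, &\Gamma&:=\norm{y_0}^2+\frac{f_0}{1-f_0}+\ell g_0.
\end{align*}
\end{lem}

\begin{proof}
Put $\psi=e_j-y$. The matrix $I-R_0A^T$ is normal, and its eigenvalues are among $1$ and $z/(z+\sigma_l^2)$. Hence $\norm{\psi_0}\le1$. It\^o's formula and the rule $dW^TR\,dW^T=\nu R^Tds$ give
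\[
dR=-R\,dW^TR+\nu RR^TR\,ds,\qquad d\psi=-dy=-R\,dW^T\psi+\nu RR^T\psi\,ds.
\]
We also use the rule $\norm[F]{X\,dW^TY}^2=\nu\norm[F]X^2\norm[F]Y^2ds$, and the fact that $\re\tr(X\,dW^T)$ has quadratic variation at most $\nu\norm[F]X^2ds$. This leads to
\begin{align*}
df&=(f+O(g))f\,ds+dL_1, & d\langle L_1\rangle&\le4gf^2ds,\\
d(g^2)&\le10fg^2ds+dL_2, & d\langle L_2\rangle&\le16g^5ds,\\
d\norm\psi^2&=(f+O(g))\norm\psi^2ds+dL_3, & d\langle L_3\rangle&\le4g\norm\psi^4ds,\\
d\norm y^2&=\big(f\norm\psi^2+O(g)\norm y\norm\psi\big)ds+dL_4, & d\langle L_4\rangle&\le4g\norm y^2\norm\psi^2ds,
\end{align*}
with local martingales $L_i$ and $|O(g)|\le2g$. For the second line, expand $\norm[4]{R+E}^4$ in $E$. The linear term is $4\re\tr(R^*RR^*E)$, and it contributes at most $4g^3\le4fg^2$ to the drift. The quadratic term is at most $4\norm[F]{R^*E}^2+2\norm[F]{ER^*}^2$, and it contributes at most $6fg^2$.

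Let $K=1/(1-\eta_0)$, so that $f_0\le\bar f_s\le Kf_0\le K$. We stop at time $1$, or earlier as soon as
\[
f=2\bar f,\quad g=e^{11K}g_0,\quad\norm\psi^2=2K\quad\text{or}\quad\norm y^2=2\Gamma.
\]
Since $(zI+B_s)^{-1}=A^+R_s$, the inverse exists up to and including this time. From now on constants depend only on $K$. We have $g_0\le\min\{1,\Gamma\}/\ell\le\sqrt\Gamma/\ell$. Therefore the stopped martingales $L_1/f_0$, $L_2/g_0^2$, $L_3$ and $L_4/\Gamma$ have quadratic variation $O(1/\ell)$, and under the same normalizations the drift terms containing $O(g)$ are $O(1/\ell)$.

Fix a small $\epsilon'>0$ and let $\ell\ge1/\epsilon'$. By the exponential martingale inequality, all four normalized martingales stay in $[-\epsilon',\epsilon']$ with probability at least $1-8e^{-c\ell}$, where $c=c(K,\epsilon')>0$. We argue on this event, up to the stopping time. Since $\bar f'=\bar f^2$ and $f+\bar f\le3K$,
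\[
|f_s-\bar f_s|\le O(\epsilon')f_0+3K\int_0^s|f_u-\bar f_u|\,du.
\]
Gronwall's lemma gives $f_s=(1+O(\epsilon'))\bar f_s$. Applied to the second and third lines, it gives
\[
g_s^2\le(1+\epsilon')e^{20K}g_0^2,\qquad\norm{\psi_s}^2\le\frac{1+O(\epsilon')}{1-sf_0}.
\]
Finally, $\int_0^1f_0(1-uf_0)^{-2}du=f_0/(1-f_0)$, so the fourth line yields $\norm{y_s}^2\le(1+O(\epsilon'))\Gamma$. For small $\epsilon'$ none of the four barriers is reached. Hence the process runs until time $1$, and the claims follow.
\end{proof}

In the next theorem, $\EE$ refers to the choice of the rows for fixed $W$. Note that $1-\sigma^2/m$ is the factor of~\cite{SV}.

\begin{thm}\label{thm:random}
Assume~\eqref{eq:rank} and fix $\gamma\in(0,1)$.
\begin{enumerate}
\item There is $\delta>0$, depending only on $\gamma$, such that if $\tau^2+\eta\le1-\gamma$, then with probability tending to one
\[
\EE\norm{x_k-\hat x}^2\le M^{16}\Big(1-\delta\frac{\sigma^2}m\Big)^k\norm{x_0-\hat x}^2\quad\text{for all $x_0$ and $k$.}
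\]
\item If $\eta\ge1+\gamma$, then $\PP(\det V^TA<0)\to1/2$. On this event $\EE\norm{x_k-\hat x}^2$ grows exponentially for almost every $x_0$.
\end{enumerate}
In particular, if $\norm[F]{A^+}^2/n\to\infty$, the threshold for mean square convergence with high probability is $\tau=(1+o(1))\sqrt n/\norm[F]{A^+}$.
\end{thm}

The proof of the first part uses the classical link between multiplicative noise, Lyapunov equations and frequency integrals~\cite{WB}. The equation $\eta=1$ has the same form as the equation for the spectral boundary of a deformed i.i.d.\ matrix~\cite{BC,HZ}.

\begin{proof}
Let $\nu=\tau^2/n$, $W=W_1$, $B=B_1$ and $\ell=r^{1/3}$.

\emph{Part 1: the initial values.} Since $\tau^2/(1-\eta)\le1-\gamma$, uniform continuity on the set $\{\tau^2+\eta\le1-\gamma\}$ provides $\delta=\delta(\gamma)\in(0,1/2)$ such that
\begin{equation}\label{eq:delta}
\eta':=\frac\eta{(1-\delta)^2}\le1-\frac\gamma2,\qquad\frac1{2(1-\delta)}\Big(1+\frac{\tau^2}{1-\eta'}\Big)\le1-\frac\gamma4.
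\end{equation}
Put $\beta=\delta\sigma^2$ and $z=\mathrm i\omega-\beta$ with $\omega\in\RR$. The eigenvalues of $R_0^*R_0$ are $\sigma_l^2/(\omega^2+(\sigma_l^2-\beta)^2)$, and its eigenvectors do not depend on $\omega$. Hence, for large $r$,
\[
f_0\le\eta',\qquad g_0\le\nu\norm{R_0}\norm[F]{R_0}\le\frac4{\sqrt r}\le\frac1\ell,\qquad\frac1{2\pi}\int_\RR R_0^*R_0\,d\omega\preceq\frac I{2(1-\delta)}.
\]
Also $\norm{R_0}^2\le\min\{4/\sigma^2,1/|\omega|,m/\omega^2\}$, so $\int\norm{R_0}^2d\omega=O(\log M)$. The Cauchy--Schwarz inequality and~\eqref{eq:rank} give $\int\ell g_0\,d\omega=O(\ell\sqrt{(\log M)/n})=o(1)$. With $y_0=R_0a_j$ and~\eqref{eq:delta} we conclude that, uniformly in $j$,
\begin{equation}\label{eq:Gamma}
\frac1{2\pi}\int_\RR\Gamma\,d\omega\le1-\frac\gamma4+o(1).
\end{equation}

\emph{Part 1: all frequencies at once.} We apply Lemma~\ref{lem:flow} with $\eta_0=1-\gamma/2$ and $\epsilon=\gamma/16$ to all $j$ and to all $\omega$ in a grid of mesh $M^{-20}$ in $[-M^5,M^5]$. These are $O(M^{26})$ cases and $\ell/\log M\to\infty$, so all conclusions hold together with probability tending to one. By Doob's inequality for $\norm[F]{W_s}^2$ we may also assume $\norm{V_s}\le M$ for all $s\le1$, and thus $\norm{B_s}\le M^2$.

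At the grid points we have $\norm{R_s}=O(\norm[F]{R_0})=O(M)$, and so $\norm{(zI+B_s)^{-1}}=O(M^2)$. A Neumann series extends the latter bound to all $|\omega|\le M^5$, and gives the bound $2/|\omega|$ for larger $|\omega|$. Consequently no eigenvalue of $B_s$ ever has real part $\beta$. By continuity in $s$, all eigenvalues of $B$ have real part greater than $\beta$.

The same bounds show that $\norm{y_1}^2$ and $\Gamma$ are Lipschitz in $\omega$ with constant $O(M^{10})$, and that $\norm{y_1}\le2M^2/|\omega|$ for $|\omega|>M^5$. Therefore
\begin{equation}\label{eq:int}
\int_\RR\norm{y_1}^2d\omega\le(1+\epsilon)\int_\RR\Gamma\,d\omega+O(1/M).
\end{equation}

\emph{Part 1: a contracting norm.} Define
\[
Q=\int_0^\infty e^{-u(B-\beta I)^T}A^TA\,e^{-u(B-\beta I)}du=\frac1{2\pi}\int_\RR R_1^*R_1\,d\omega,
\]
where the equality is Plancherel's theorem. Then $Q\succ0$ and $B^TQ+QB=2\beta Q+A^TA$. By~\eqref{eq:Gamma} and~\eqref{eq:int}, with probability tending to one we have $\scp{v_j}{Qv_j}\le1-\gamma/8\le d_j\le2$ for all $j$. It follows that
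\[
\sum_jp_jP_j^TQP_j=Q-\frac{B^TQ+QB}d+\frac1d\sum_j\frac{\scp{v_j}{Qv_j}}{d_j}a_ja_j^T\preceq\Big(1-\frac\beta m\Big)Q.
\]
So $\EE\scp{\Delta_k}{Q\Delta_k}$ contracts at the asserted rate. The resolvent bounds give $\norm Q=O(M^{11})$. Testing the Lyapunov equation with an eigenvector of $Q$ gives $\lambda_{\min}(Q)\ge\sigma^2/(2\norm B)\ge M^{-4}/2$. This proves the first part.

\emph{Part 2.} Let $\zeta$ be the first time at which $B_s$ is singular, and write $A=U(A^TA)^{1/2}$ with $U^TU=I$. Then $G_s=V_s^TU$ is a square matrix of independent Brownian motions, and its determinant has the sign of $\det B_s$. At time $\zeta$, the columns of $G_\zeta$ lie in a hyperplane. Reflection in this hyperplane fixes $G_\zeta$, preserves the law of the later increments, and reverses the sign of the determinant. Since $\det G_0>0$, and $\det G_1\ne0$ almost surely, the strong Markov property gives
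\[
\PP(\det B<0)=\tfrac12\PP(\zeta\le1).
\]
It remains to show that $\PP(\zeta>1)\to0$.

Take $z=0$, fix $\epsilon\in(0,1/2)$ and put $s_1=(1-\epsilon)/\eta\le1-\gamma/2$. We apply Lemma~\ref{lem:flow} with tolerance $1/2$ to the motion $s\mapsto W_{s_1s}$. Its initial values are $s_1f_0=1-\epsilon$ and $s_1g_0\le1/\sqrt r$. With probability tending to one we obtain $\zeta>s_1$ and $f_{s_1}\ge\eta/(2\epsilon)\ge1/(2\epsilon)$.

For $z=0$ the matrix $R$ is real. With $\pi_k=\norm[2k]R^{2k}/\norm[F]R^{2k}$, the exact form of the equation for $f$ before time $\zeta$ is
\[
df=(1+2\pi_2)f^2ds+dL_1,\qquad d\langle L_1\rangle=4\pi_3f^3ds.
\]
Since $\pi_3\le\pi_2\le1$, the process $\chi=f^{-1/4}$ has drift
\[
-\tfrac18(2+4\pi_2-5\pi_3)\chi^{-3}\le-\tfrac18\chi^{-3}.
\]
It is continuous and first reaches $0$ at time $\zeta$. Hence $\chi_s+(s-s_1)/8$, started at $s_1$ and stopped when $\chi$ leaves $(0,1)$, is a nonnegative supermartingale. On the event above its initial value is at most $(2\epsilon)^{1/4}$. If $\zeta>1$, its value at time $1$ is at least $\gamma/16$. Markov's inequality gives $\limsup\PP(\zeta>1)\le16(2\epsilon)^{1/4}/\gamma$, and we let $\epsilon\downarrow0$.

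If $\det B<0$, then $I-B/d$ has a real eigenvalue greater than one. Thus $\EE\Delta_k=(I-B/d)^k\Delta_0$ grows exponentially for all $\Delta_0$ outside a hyperplane, and Jensen's inequality completes the proof.
\end{proof}

\begin{rem}[Size of the improvement]
If $h:=\tau/\sigma\ge3$, then $B+B^T$ has a negative eigenvalue with probability tending to one. To see this, use the basis of right singular vectors of $A$. There $B=\Sigma^2+Z\Sigma$, where $\Sigma=\diag(\sigma_l)$ and $Z$ has independent $\mathcal N(0,\tau^2/n)$ entries. So $B+B^T$ is congruent to $C=2I+\Sigma^{-1}Z+Z^T\Sigma^{-1}$. Let $u$ be the last column of $C$ with its last entry replaced by zero. It is independent of the leading $(n-1)\times(n-1)$ block, and $\norm u\ge(1-o(1))h$. The compression of $C$ to the span of $e_n$ and $u$ has off-diagonal entry $\norm u$ and diagonal entries $2+O(h/\sqrt n)$ in probability, so it is indefinite.

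In this case $\lambda_1<0$ and $\norm{I-V^TDA}>1$, so neither of the two estimates in~\cite[Theorem 2.2]{LRS} gives decay. For example, let $m=n$, let $\lceil\log^4n\rceil$ singular values equal $n^{-1/2}$, and let the others be equal with $\sum_l\sigma_l^2=n$. Such a matrix with unit rows exists by the Schur--Horn theorem. The earlier estimates fail for $\tau\ge3/\sqrt n$, whereas the threshold of Theorem~\ref{thm:random} is $(1+o(1))/\log^2n$.
\end{rem}

\section{Inconsistent and underdetermined systems}

Our mean square estimates all have the form $\EE\norm{P_{i_{k-1}}\cdots P_{i_0}x}^2\le Cq^k\norm x^2$. If $q<1$, a standard argument extends them to arbitrary $b$. By Jensen's inequality $(I-V^TDA)^k\to0$, so $x_*=(V^TDA)^{-1}V^TDb$ exists. The vectors $\xi_i=(b_i-\scp{a_i}{x_*})v_i/\scp{a_i}{v_i}$ have mean zero, and
\[
x_k-x_*=P_{i_{k-1}}\cdots P_{i_0}(x_0-x_*)+\sum_{j<k}P_{i_{k-1}}\cdots P_{i_{j+1}}\xi_{i_j}.
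\]
Any two terms of the sum are orthogonal in mean square, as one sees by averaging over the earlier index first. Hence
\[
\EE\norm{x_k-x_*}^2\le2Cq^k\norm{x_0-x_*}^2+\frac{2C}{1-q}\sum_ip_i\norm{\xi_i}^2.
\]

Now let~\eqref{eq:sys} be consistent and let $A$ have any rank of at least two. If the columns of $Z$ are an orthonormal basis of $\rg A^T$, then the vectors $Z^Tx_k$ are the RKMA iterates for the pair $(AZ,VZ)$. The angles of this pair are at most $\theta_i$, because $Z^T$ preserves $\norm{a_i}$ and $\scp{a_i}{v_i}$ and does not increase $\norm{v_i}$. So the upper bound of Theorem~\ref{thm:angle} holds for the distance to the solution set, with $\mu$ the smallest nonzero eigenvalue of $H$.

If $AV^T$ is invertible and $x_0\in\rg V^T$, one may instead take a basis $Z$ of $\rg V^T$, as in~\cite[Section 4]{LRS}. Theorem~\ref{thm:main} for $(AZ,VZ)$ then bounds the distance to the unique solution in $\rg V^T$, and $t=1$ recovers the rate of~\cite[Theorem 4.1]{LRS}.

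\section{Conclusion}

RKMA converges well beyond the range in which every step reduces the expected squared error. For a bound on the angles we found the exact threshold and the exact worst case rate, with upper and lower estimates that differ by a factor of $8$ for all $k$. For a random mismatch, the tolerance is governed by the harmonic mean of the squared singular values instead of the smallest one. Theorem~\ref{thm:random} leaves two points open. It does not decide the range $1-\tau^2\le\eta\le1$, which matters when $\norm[F]{A^+}^2/n$ stays bounded. Also, above the threshold it proves divergence only with probability at least $1/2-o(1)$, although we expect this probability to tend to one.

\end{document}
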